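# How Much Is Asynchrony Worth? The Worst-Case Price of Synchrony Is a $\Theta(n^{1/4})$ Factor in Worker Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

Begunov and Tyurin (2026) showed that Synchronous SGD with backup workers is within a logarithmic factor of the optimal worst-case rate in several computation models. We compare synchrony and asynchrony over all algorithms and all problems. Our setting has $n$ workers with a common stochastic oracle, free communication, and known, arbitrarily varying speeds.

We prove that synchronous rounds can reproduce the output distribution of any asynchronous algorithm, by the same deadline, on workers that are $O(n^{1/4})$ times faster. With constant speeds, a factor $O(\log n)$ suffices.

The exponent $1/4$ is tight. We construct speeds and smooth nonconvex problems on which plain Asynchronous SGD meets a deadline that every randomized synchronous method misses, even with local steps and $\Omega(n^{1/4})$ times faster workers. In a second construction, with periodic speeds and large $n$, all such methods fail even with $n^{1/23}$ times faster workers and $n^{1/23}$ times more time.

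## 1 Introduction

We study the problem $\min_{x\in\mathbb R^d}f(x)$, solved by $n$ workers that compute stochastic gradients $\nabla f(x;\xi)$. A random point $\bar x$ is $\varepsilon$-stationary if $\mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon$. The problems in our lower bounds satisfy the usual conditions.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** For all $x$, $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

Our upper bounds need neither assumption, and they hold for any oracle in place of $\nabla f(x;\xi)$. All results use the universal computation model of Tyurin (2025).

**Assumption 3.** Worker $i$ has a locally integrable power $v_i:\mathbb R_+\to\mathbb R_+$ and does work $\mu_i(I)=\int_Iv_i$ during an interval $I$. It runs one oracle call, or *job*, at a time, and a job ends when it has received one unit of work. All workers call the same oracle, with independent randomness in each call. Communication and server computations take no time.

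The powers have *fluctuation at most $\rho$* if $\sup_tv_i(t)\le\rho\inf_tv_i(t)$ for each $i$. This does not restrict the differences between workers. The case $\rho=1$ is the fixed computation model, and $\rho=\infty$ means no restriction.

**Known methods.** Asynchronous SGD (Tsitsiklis et al., 1986; Recht et al., 2011) starts all workers at $x^0$. When a stochastic gradient $g$ arrives, it sets $x\leftarrow x-\gamma g$ and restarts that worker at the new point. Ringmaster ASGD (Maranjyan et al., 2025) also discards gradients whose delay exceeds a threshold.

Other methods are organized around barriers. In each step, $m$-Synchronous SGD takes one gradient from each of the first $m$ workers to respond (Chen et al., 2016). Rennala SGD (Tyurin and Richtárik, 2023) lets a worker contribute several gradients to a step.

**Time complexities.** Hannah and Yin (2017), Dutta et al. (2018), Mishchenko et al. (2022) and Koloskova et al. (2022) established advantages of asynchronous methods over particular synchronous ones. However, Rennala SGD is minimax optimal among zero-respecting methods under Assumptions 1–3 (Tyurin, 2025), although it uses no stale gradients.

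Begunov and Tyurin (2026) showed that even $m$-Synchronous SGD is optimal up to a factor $O(\log(n+1))$ when $\rho=1$. They obtained similar results for certain random times and for partial participation. They also named rapidly changing speeds as a case where asynchrony might be needed. Their example concerns a value of $m$ fixed in advance, and its gap disappears if $m$ may change.

**Are barriers ever fundamentally costly?** These results compare worst-case rates over one function class. They leave open whether an asynchronous method can be much faster on some problem than every synchronous method, and how large the advantage can be. We answer both questions.

**Related ideas.** Woodworth et al. (2018) describe parallel optimization methods as graphs of oracle calls. Our upper bounds draw on two ideas from scheduling such graphs on machines with constant speeds: the square-root trade-off of Jaffe (1980) and the dyadic speed classes of Chudak and Shmoys (1999). For weighted graphs on identical processors with free communication, Papp et al. (2023) show that barriers can cost a factor close to $2$. The synchronizers of Awerbuch (1985) solve the opposite problem of running synchronous algorithms on asynchronous networks. Our hard functions adapt the chains and hidden directions of Carmon et al. (2020) and Arjevani et al. (2023).

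### 1.1 Contributions

All statements are under Assumption 3. The synchronous methods know the powers.

♠ If the fluctuation is at most $\rho$, every asynchronous method has a synchronous simulation on $O(\rho\log(n+1))$ times faster workers (Theorem 1). The logarithmic factor of Begunov and Tyurin for constant speeds thus extends to every optimizer and every problem.

♣ For arbitrary powers, a factor $65\lceil n^{1/4}\rceil$ suffices (Theorem 2).

♦ A factor $\Omega(\min\{\rho,n^{1/4}\})$ is necessary in the worst case, already to match Asynchronous SGD with a constant stepsize (Theorem 3 and Corollary 4). The lower bound covers arbitrary randomized methods with local steps, and it extends to bounded staleness.

♥ For suitable periodic powers and problems, the gap is polynomial in speed and in wall-clock time simultaneously (Theorem 5).

## 2 Methods and the Price of Synchrony

A method may know the powers and the deadline $T$, and it may use a random seed. Its output may depend on all answers obtained by time $T$. It runs *at speed $s$* if the powers are $sv_1,\dots,sv_n$.

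An **asynchronous method** may start or abort jobs at any moment, finitely often, based on all answers received so far.

A **synchronous method** works in rounds that do not overlap. In a round, the server sends one query to each worker in a chosen set and waits for all the answers. The queries may be at different points. Our upper bounds use this narrow class.

Our lower bounds hold for a wider class.

**Definition (barrier method with tolerance $D$).** A *barrier* publishes all answers obtained so far. Each worker chooses its jobs using the seed, the published history and its own answers. The server sees all answers immediately and may call a barrier whenever some answer is unpublished. Jobs are aborted only at barriers, and a job may survive at most $D$ barriers.

Tolerance $0$ covers all synchronous methods, $m$-Synchronous SGD, Rennala SGD and Local SGD. Tolerance $D$ also covers Asynchronous SGD that discards gradients with delay above $D$. We do not require methods to be zero-respecting.

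**Definition (price of synchrony).** A method *simulates* another if their outputs at time $T$ have the same distribution for every oracle. The price $P(n,\rho)$ is the infimum of all $s$ with the following property: for all powers with fluctuation at most $\rho$ and all $T$, every asynchronous method at speed $1$ is simulated by some synchronous method at speed $s$.

This is speed augmentation in the sense of Kalyanasundaram and Pruhs (2000). For constant powers, it equals the usual ratio of running times. For general powers that ratio is uninformative, because the powers may vanish after time $T$. Section 5 returns to running times for periodic powers.

## 3 Every Asynchronous Method Can Be Synchronized

**Theorem 1 (Bounded Fluctuation and Partial Participation).** *Under Assumption 3, every asynchronous method is simulated by a synchronous method at speed $s$ in each of the following cases.*

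1. *The fluctuation is at most $\rho<\infty$, and $s=2\rho(\lceil\log_2n\rceil+1)$.*
2. *All powers are at most $v$, at every moment at least $0.6n$ of them equal $v$, and $s=20$.*

The theorem applies, for example, to any asynchronous implementation of Adam or Muon on any loss. The next result removes all conditions on the powers.

**Theorem 2 (Arbitrary Computation Dynamics).** *Under Assumption 3, every asynchronous method is simulated by a synchronous method at speed $s=65\lceil n^{1/4}\rceil$. The schedule of rounds depends only on the powers and on $T$.*

**Proof sketch.** The simulator runs the asynchronous method on a virtual clock and evaluates each job at some moment while it is in progress. Let $q=\lceil n^{1/4}\rceil$. We divide all work into two parts. One can be served in small batches of $q$ queries, and the other in large batches of $q^3$ queries.

A large batch blocks the small ones while it runs. We therefore take two adjacent intervals that can each serve a large batch. The one with less capacity for small batches serves the large batch, and the other serves the small batches of both. The full proof is in Appendix C.

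## 4 Asynchrony Is Needed under Fluctuating Speeds

A method *solves* a family of problems by time $T$ if its output at time $T$ is $\varepsilon$-stationary for each of them, with $\varepsilon=1/(2n^2)$. The method may be designed for the family.

**Theorem 3 (Lower Bound for All Barrier Methods).** *Let $s\ge1$ and $D\ge0$ be integers, and let $n\ge10^9s^4(D+1)$. There are powers with fluctuation at most $448s$, a time $T$, and a finite family of problems satisfying Assumptions 1 and 2 such that:*

1. *Asynchronous SGD at speed $1$, with $x^0=0$ and $\gamma=1$, solves the family by time $T$ with its last iterate.*
2. *No barrier method with tolerance $D$ at speed $s$ solves the family by time $T$.*

*The parameters $d,L,\Delta,\sigma$ are bounded by a polynomial in $n$.*

**Corollary 4 (The Price of Synchrony).** *For all $n\ge1$ and $\rho\in[1,\infty]$,*
$$\tfrac1{896}\min\{\rho,n^{1/4}\}\le P(n,\rho)\le\min\big\{2\rho(\lceil\log_2n\rceil+1),\;65\lceil n^{1/4}\rceil\big\}.$$
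*In particular, $P(n,\rho)=\Theta(n^{1/4})$ whenever $\rho\ge n^{1/4}$.*

**Proof sketch.** Take $D=0$ and ignore constants. In odd seconds, one worker has power $s$. In even seconds, $s^2$ workers have power $1$. The problem contains a chain that alternates between $s$ sequential steps and one step needing $s^2$ samples. Even at speed $s$, neither kind of second can do the other's part, so a method cannot get ahead or recover from a delay.

The chain lasts $s$ seconds. During this time its workers can draw $s^4$ samples at speed $s$. We add an independent step that needs more samples than that, and $s^4$ slow workers that supply them. Asynchronous SGD runs the slow jobs in the background. A barrier method must either abort them or suspend communication while they run, which delays the chain.

**Why is this result surprising?** Rennala SGD is a barrier method, so the minimax theory suggests that stale gradients are never needed. Theorem 3 shows that this fails on specific problems, even though Asynchronous SGD does not know the powers and its competitor does. Corollary 4 identifies the cause. Differences between workers cost at most a logarithm, whereas variation over time can cost a polynomial.

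## 5 A Wall-Clock Gap under Periodic Speeds

Theorem 3 does not say by how much the deadline is missed. The next theorem shows that polynomially more time may not help, even when the same resources return in every period.

**Theorem 5 (Gap in Both Speed and Time).** *There is a universal constant $C$ with the following property. Let $s\ge1$ and $R\ge2$ be integers, and let $n\ge Cs^{15}R^7\log^{14}R$. There are a time $T$, powers with period $T$, and a finite family of problems satisfying Assumptions 1 and 2 such that:*

1. *Asynchronous SGD at speed $1$, with $x^0=0$ and $\gamma=1$, solves the family by time $T$ with its last iterate.*
2. *No barrier method with tolerance $0$ at speed $s$ solves the family by time $RT$.*

*The parameters $d,L,\Delta,\sigma$ are at most $n^{O(\log\log n)}$.*

On the same hardware, the wall-clock gap is therefore $\Omega(n^{1/7}/\log^2n)$. For large $n$, one can also take $s=R=\lceil n^{1/23}\rceil$.

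**Proof sketch.** Starting from four kinds of seconds, we recursively build $R+1$ speed patterns. Each is inefficient for the work that suits any other. A period runs through all the patterns, and the problem asks for them in the same order. A barrier method falls slightly behind within each pattern, and then it must wait almost a full period for that pattern to return.

## 6 Limits of the Results

The simulators need the powers in advance and may query different points within a round. They are synchronous methods, but they are not Synchronous SGD. We do not treat communication costs or heterogeneous data.

The hard problems are nonconvex and are built to match the powers. The stepsize $\gamma=1$ suits these problems and is not the stepsize of the worst-case theory. The lower bounds thus show what asynchrony can gain, which may be far more than it typically gains.

We do not claim that the exponents in Theorem 5, or the dependence on $D$ in Theorem 3, are tight.

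## 7 Conclusion

With a common oracle, known powers and free communication, asynchrony is worth at most a logarithmic factor when speeds are constant. When speeds vary arbitrarily, it is worth a factor $\Theta(n^{1/4})$ in worker speed in the worst case. Plain Asynchronous SGD already attains this largest possible advantage, up to a constant.

## A Notations

| Notation | Meaning |
|---|---|
| $[n]$ | the set $\{1,\dots,n\}$ |
| $(a)_+$ | $\max\{a,0\}$ |
| $\mu_i(I)$ | work of worker $i$ during $I$ at speed $1$ |
| $s$, $\rho$, $D$ | speed factor, fluctuation, tolerance |

A job *lies in* a closed interval if it starts and ends there without being aborted.

## B Proof of Theorem 1

A *checkpoint list* is a finite sequence $(\theta_k,Q_k)$ with $\theta_1\le\theta_2\le\cdots$ in $[0,T]$ and $Q_k\subseteq[n]$, such that the following holds. Whenever $[a,b]\subseteq[0,T]$ and $\mu_i([a,b])=1$, some $k$ satisfies $a<\theta_k<b$ and $i\in Q_k$.

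**Lemma 6.** *Let $(\theta_k,Q_k)$ be a checkpoint list. Suppose that synchronous rounds at speed $s$ can evaluate batches of $|Q_1|,|Q_2|,\dots$ arbitrary queries, in this order, by time $T$. Then every asynchronous method is simulated by a synchronous method at speed $s$.*

*Proof.* Run the asynchronous method on a virtual clock. In step $k$, advance the clock to $\theta_k$. Use batch $k$ to evaluate those jobs in progress on the workers in $Q_k$ that have not yet been evaluated. Store each answer and hand it to the method when the job ends in virtual time. If the job is aborted, discard the answer. After the last step, advance the clock to $T$.

A job that ends at a time $b\le\theta_k$ has a checkpoint $\theta_l<b$, so $l<k$ and its answer is available when needed. The same holds for the final advance. Each job receives an independent oracle answer, which the method sees exactly when the job ends. The output therefore has the correct distribution. ∎

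*Proof of Theorem 1, case 1.* Ignore workers with zero power, and put $\tau_i=1/\sup v_i$. Rescale time and relabel so that $\tau_1=\min_i\tau_i=2$. A job of worker $i$ lasts at least $\tau_i$ at speed $1$, and at most $\rho\tau_i/s$ at speed $s$. Let $J=\lceil\log_2n\rceil$.

For $0\le j<J$, let $C_j=\{i:2^j<\tau_i\le2^{j+1}\}$. Place a checkpoint with set $C_j$ at each multiple of $2^j$ in $(0,T)$. One round of the workers in $C_j$ serves it in time at most $2^{j+1}\rho/s$. Each class therefore needs total time at most $2\rho T/s$.

Every remaining worker has $\tau_i>n$. Give it a checkpoint with set $\{i\}$ at each integer in $(0,T)$ congruent to $i$ modulo $n$. There are at most $T$ such checkpoints in total, and worker $1$ serves them in time at most $2\rho T/s$.

Every job is longer than the spacing of its worker's checkpoints, so we have a checkpoint list. The total time is at most $2\rho(J+1)T/s=T$, and Lemma 6 applies.

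*Case 2.* Jobs at speed $1$ last at least $1/v$. Place a checkpoint with set $[n]$ at each multiple of $1/(2v)$ in $(0,T)$.

We use the averaging argument of Begunov and Tyurin (2026). In an interval of length $\lambda$, the total work is at least $0.6nv\lambda$, and each worker does at most $v\lambda$. Hence at least $n/5$ workers do at least $v\lambda/2$. Taking $\lambda=2/(sv)$ shows that five rounds evaluate $n$ queries in time $10/(sv)=1/(2v)$. Lemma 6 applies again. ∎

## C Proof of Theorem 2

We need a rounding lemma of the kind used in proportional scheduling (Baruah et al., 1996).

**Lemma 7.** *Let consecutive closed intervals $P_1,\dots,P_r$ partition $[0,T]$, and let $\lambda_1,\dots,\lambda_n$ be finite atomless measures. Suppose that, for some $\eta>0$ and a positive integer $w$,*
$$\lambda_i(P_k)\le\eta\quad\text{and}\quad\sum_{l=1}^n\lambda_l(P_k)\le w\eta\qquad\text{for all }i,k.$$
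*Then there are sets $Q_k\subseteq[n]$ with $|Q_k|\le w$ such that, whenever $\lambda_i([a,b])>4\eta$, some $k$ satisfies $P_k\subset(a,b)$ and $i\in Q_k$. One can take $Q_r=\emptyset$.*

*Proof.* For each $i$, cut $[0,T]$ into consecutive chunks of $\lambda_i$-measure $\eta$, and drop the remainder. Join each chunk to the intervals $P_k$ that it meets. Any $m$ chunks carry total mass $m\eta$, so they have at least $m/w$ neighbors. By Hall's theorem, we can assign each chunk to a neighbor, with at most $w$ chunks per interval. Let $Q_k$ consist of the owners of the chunks assigned to $P_k$.

If $\lambda_i([a,b])>4\eta$, choose $a<a'<b'<b$ so that $[a,a']$, $[a',b']$ and $[b',b]$ have measures greater than $\eta$, $2\eta$ and $\eta$. The middle interval contains a chunk of worker $i$. The interval $P_k$ assigned to this chunk meets $[a',b']$ and has measure at most $\eta$, so $P_k\subset(a,b)$. Since $T\in P_r$, the set $Q_r$ is never used. ∎

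*Proof of Theorem 2.* Let $q=\lceil n^{1/4}\rceil$ and $\delta=1/s=1/(65q)$. Work is measured at speed $1$, so work $\delta$ suffices for one job at speed $s$.

**Step 1: partition.** Scan $[0,T]$ from left to right. Cut it into *slots*, the slots into *cells*, and the cells into *pieces*, by the following rules.

- A cell ends as soon as $q^2$ workers have each done work $\delta$ in it, in which case it is *full*. It also ends when its slot ends.
- A slot ends as soon as it contains $q$ full cells, or $q^3$ workers have each done work $\delta$ in it. It is then *complete*.
- A piece ends as soon as $q$ workers have each done work $\delta$ in it, or one worker has done work $q\delta$ in it. It is then *full*. It also ends when its cell ends.

Everything is cut off at time $T$. The partition is finite because the total work is finite, and only the last slot can be incomplete.

At speed $s$, a full piece can evaluate $q$ queries, by one round of size $q$ or by $q$ rounds of size $1$. A complete slot can evaluate $q^3$ queries, by one round of size $q^3$ or by $q$ rounds of size $q^2$.

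**Step 2: splitting the work.** Call a worker *fast* in a cell if it does more than $\delta$ work there. Write $\mu_i=\nu_i+\omega_i$, where $\nu_i$ is the restriction of $\mu_i$ to the cells in which $i$ is fast.

Work is continuous in time, so the stopping rules have three consequences:

- Fewer than $q^2$ workers are fast in a cell.
- In a piece, fewer than $q$ workers exceed $\delta$, and none exceeds $q\delta$.
- In a slot, fewer than $q^3$ workers exceed $\delta$.

A slot has at most $q$ cells, and $n\le q^4$. Hence every piece $I$ and every slot $I'$ satisfy
$$\nu_i(I)\le q\delta,\qquad\sum_i\nu_i(I)\le q\cdot q\delta+q^2\delta=2q^2\delta,\tag{1}$$
$$\omega_i(I')\le q\delta,\qquad\sum_i\omega_i(I')\le q^3\cdot q\delta+n\delta\le2q^4\delta.\tag{2}$$

**Step 3: grouping.** Consider a slot with $c$ full pieces. Every cell except possibly the last is full, and every full cell contains a full piece. So the slot has at most $c+1$ cells. Each cell has at most one piece that is not full, so the slot has at most $2c+1$ pieces. If the slot is complete, its first cell is full, and thus $c\ge1$.

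Pair consecutive complete slots into *epochs*. What remains is the *tail*, which has at most two slots and may be empty.

If the slots of an epoch have $c\ge c'$ full pieces, the epoch has at most $4c+2\le6c$ pieces. Group them into at most $c$ *segments*, each made of at most six consecutive pieces. If the tail has $c$ full pieces in total, group its at most $2c+2$ pieces into at most $c+1$ such segments.

**Step 4: checkpoints.** By (1), Lemma 7 applies to the segments and the measures $\nu_i$, with $\eta=12q\delta$ and $w=q$. It gives each segment a *small* set of at most $q$ workers.

By (2), Lemma 7 also applies to the epochs and the tail with the measures $\omega_i$, with $\eta=4q\delta$ and $w=q^3$. It gives each epoch a *large* set of at most $q^3$ workers. The tail needs no large set, and its last segment needs no small set.

If $\mu_i([a,b])=1=65q\delta$, then $\nu_i([a,b])>48q\delta$ or $\omega_i([a,b])>16q\delta$. We therefore obtain a checkpoint list by placing each set at any time in its own closed segment or epoch.

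**Step 5: execution.** Place each small set at the midpoint of its segment. In an epoch, use the slot with $c$ full pieces to serve the at most $c$ small batches, in order. Use the other slot for the large batch. Place the large set at the left endpoint of the epoch if its slot comes first, and at the right endpoint otherwise.

In the tail, the $c$ full pieces serve the at most $c$ small batches. All batches are thus evaluated in checkpoint order by time $T$, and Lemma 6 completes the proof. ∎

## D From Tasks to Optimization Problems

A *task* is a finite partially ordered set of $Z$ *stages*. Stage $z$ has a *demand* $w_z\in[n]$.

Fix powers, a speed $s$, a tolerance $D$ and a horizon $T'$. A *valid execution* consists of jobs and barriers in $[0,T']$ that obey this speed and tolerance, together with completion times $c_z\le T'$. With $r_z=\max_{y\prec z}c_y$, and $r_z=0$ for minimal stages, we require:

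- **(V1)** More than $w_z/8$ jobs lie in $[r_z,c_z]$.
- **(V2)** If $z_1\prec\dots\prec z_h\prec z$ and there is no barrier in $(r_{z_1},c_z)$, then more than $\sum_lw_{z_l}/8$ jobs of a single worker lie in $[r_{z_1},c_z]$.

**Lemma 8.** *Let $n\ge2$, and let $N$ be an integer upper bound on $s\sum_i\mu_i([0,T'])$. For every task there is a finite family of problems satisfying Assumptions 1 and 2, with $d,L,\Delta,\sigma$ polynomial in $n$, $Z$ and $\log(N+2)$, such that the following hold.*

**(A)** *Suppose each stage $z$ has an interval $I_z\subseteq[0,T]$ in which $w_z$ workers each do work at least $2$. Suppose also that $I_y$ ends no later than $I_z$ begins whenever $y\prec z$. Then Asynchronous SGD with $x^0=0$ and $\gamma=1$ solves the family by time $T$.*

**(B)** *If a barrier method with tolerance $D$ at speed $s$ solves the family by time $T'$, then a valid execution exists.*

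### D.1 The family

Give each stage $B=100nZ$ *nodes*. For nodes $l$ and $j$, write $l\prec j$ if the stage of $l$ precedes the stage of $j$. A sample $\xi$ has independent Bernoulli coordinates. For a node $j$ of stage $z$, let
$$\mathbb P(\xi_j=1)=p_j=1-B^{-4/w_z}\ge1-e^{-2/n}\ge1/n.$$

Each node has a block of variables $x_j\in\mathbb R^{d_0}$ and a *key* $u_j\in\{\pm d_0^{-1/2}\}^{d_0}$, where
$$d_0=\big\lceil32(n+2)^2\ln\big(400n(N+1)^2ZB\big)\big\rceil.$$
The family contains one problem for each choice of keys.

Fix two smooth nondecreasing functions $\Psi$ and $\varphi$. Let $\Psi=0$ on $(-\infty,1/4]$ and $\Psi=1$ on $[1/2,\infty)$. Let $\varphi(y)=y$ for $y\le1/2$, and let $\varphi$ be constant on $[1,\infty)$. Define
$$y_j=\big(1-\Psi(\|x_j\|-n-1)\big)\langle u_j,x_j\rangle,$$
$$F(x;\xi)=-\sum_j\xi_j\big(n+2+\varphi(y_j)\big)\prod_{l\prec j}\Psi(y_l).\tag{3}$$
Here $y_j$ is the inner product of $u_j$ with a vector of norm at most $n+2$. In particular, $n+2+\varphi(y_j)\ge0$.

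The function $F$ and its first two derivatives are bounded by a polynomial in $n$ and $ZB$, uniformly over $x$, the keys and $\xi\in[0,1]^{ZB}$. Let $G$ be such a bound on $\|\nabla F\|$. Set
$$f(x;\xi)=F(x;\xi)+\frac{G+1}2\sum_j(\|x_j\|-n)_+^2,\qquad f(x)=\mathbb Ef(x;\xi)=f(x;p).$$
The penalty is nonnegative and deterministic, and its gradient is $(G+1)$-Lipschitz. So Assumptions 1 and 2 hold with polynomial parameters.

We will use the following implication:
$$y_j<1/2\text{ for some }j\quad\Longrightarrow\quad\|\nabla f(x)\|^2\ge\frac3{4n^2}.\tag{4}$$

To prove it, suppose first that $\|x_l\|\ge n+1$ for some $l$. The penalty then gives $\|\nabla f(x)\|\ge1$.

Otherwise $y_l=\langle u_l,x_l\rangle$ near $x$ for every $l$. Take a minimal node $j$ with $y_j<1/2$, so that $\Psi(y_l)=1$ for all $l\prec j$. Every term of (3) is nonincreasing in $y_j$, and at $\xi=p$ the $j$-th term has derivative $-p_j$. Hence block $j$ of $\nabla f(x)$ equals $-au_j+be$, where $a\ge1/n$, $b\ge0$, and $e$ is the direction of $x_j$.

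If $b>0$, then $\|x_j\|>n$, so $\langle u_j,e\rangle<1/2$. In either case the squared norm of the block is at least $a^2-ab+b^2\ge3a^2/4$. This proves (4).

### D.2 Proof of (A)

Suppose that $x_j=k_ju_j$ with $k_j\in\{0,\dots,n\}$ for all $j$. The derivative $\Psi'$ vanishes at integers, and $\varphi'$ vanishes at positive integers. So block $j$ of $\nabla f(x;\xi)$ equals
$$-\xi_ju_j\,\mathbf 1[\,k_j=0\text{ and }k_l\ge1\text{ for all }l\prec j\,].$$
An update thus raises some of the $k_j$ by one. Only jobs started while $k_j=0$ can raise $k_j$. When it is first raised, at most $n-1$ other such jobs remain. By induction, all iterates have the stated form.

A worker that never idles and does work $2$ in $I_z$ has a job that starts strictly after the left endpoint of $I_z$ and ends within $I_z$. Job times are deterministic, so we can fix $w_z$ such jobs for each stage $z$.

The probability that a given node $j$ of $z$ has $\xi_j=0$ in all these jobs is $B^{-4}$. With probability at least $1-ZB^{-3}$, this happens for no node. In that case, induction along the order shows that all nodes of $z$ have $k_j\ge1$ at the end of $I_z$. Hence $\nabla f=0$ at time $T$.

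At every iterate, $\|\nabla f\|^2\le ZB$. So the expected squared gradient at time $T$ is at most $Z^2/B^2\le1/(2n^2)$. ∎

### D.3 Proof of (B)

Draw the keys independently and uniformly. We define an idealized run of the barrier method.

Initially no worker knows any node. A job *reaches* stage $z$ if, when it starts, its worker knows all nodes of all stages preceding $z$. When the job ends, its sample $\xi$ is drawn. The job then *reveals* to its worker the nodes $j$ of the reached stages that have $\xi_j=1$. A barrier makes all revealed nodes known to everyone.

The job's answer is the gradient of $f(\cdot;\xi)$ with the sum (3) restricted to the nodes of the reached stages. It involves only the keys of nodes that the worker knows after the job.

**The idealized run is usually the true run.** Call a query *bad* if $|y_l|\ge1/4$ for some node $l$ unknown to its worker. Treat the output as one more query, made with knowledge of all revealed nodes.

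There are at most $N$ barriers. Fix a worker and either time $0$ or the $r$-th barrier. Let the worker continue from there until time $T'$ as if no further barrier came. It starts at most $N+1$ jobs, and these include all jobs that it actually starts before the next barrier.

The run up to the $r$-th barrier has inspected only keys that this barrier makes known. The worker's continuation inspects only keys that it learns. Conditionally on the information that determines one of its queries, the keys unknown to it are therefore still uniform.

By Hoeffding's inequality, each unknown node has $|y_l|\ge1/4$ with probability at most $2\exp(-d_0/(32(n+2)^2))$. The same holds for the output. A union bound over at most $2n(N+1)^2$ queries and $ZB$ nodes shows that, with probability at least $0.99$, no query is bad.

At a query that is not bad, every omitted term of (3) has a factor $\Psi(y_l)$ that vanishes nearby. So on this event the idealized run and the true run coincide.

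**Each stage needs many jobs.** Order the completed jobs that reach $z$ by their end times, breaking ties by worker index. Each sample is independent of everything before it. The first $\lfloor w_z/8\rfloor$ of these jobs therefore reveal all nodes of $z$ with probability at most
$$(1-B^{-1/2})^B\le e^{-\sqrt B}.$$
The same bound holds for the first $\lfloor w_z/8\rfloor$ such jobs of any fixed worker. Since $(n+1)Ze^{-\sqrt B}\le0.01$, with probability at least $0.98$ none of these events occurs and no query is bad. Call such a run *good*.

**Conclusion.** Suppose that every good run leaves some node unrevealed at time $T'$. By (4), the expected squared gradient at the output, averaged over the keys, is at least $0.98\cdot3/(4n^2)>1/(2n^2)$. Then the method does not solve the family.

So some good run reveals all nodes. In this run, let $c_z$ be the first time by which each node of $z$ has been revealed to someone. Jobs that reach $z$ start no earlier than $r_z$, and more than $w_z/8$ of them end by $c_z$. This gives (V1).

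For (V2), take a job that reaches $z$ and ends by $c_z$. When it starts, its worker knows all nodes of $z_1,\dots,z_h$. These nodes were all revealed after $r_{z_1}$, and no barrier has occurred since, so the worker revealed them itself. This took more than $w_{z_l}/8$ of its jobs for each $z_l$. These sets of jobs are disjoint, since its jobs reach $z_{l+1}$ only after it knows all of $z_l$. ∎

## E Proofs of Theorem 3 and Corollary 4

### E.1 The construction

Let $g\in\{2,4\}$, and call $0,\dots,g-1$ *letters*. For an integer $M\ge14$, put
$$H=32sM,\qquad K=2sM(D+1),\qquad W=64sKH^{2g-2},\qquad h_\alpha=H^{g-1-\alpha}.$$
A *block* is a word $(\alpha\beta)^{K/2}$ with letters $\alpha\ne\beta$. Let $U$ be a concatenation of blocks, and let $T$ be its length.

**The powers.** Call the intervals $(b-1,b)$, $b=1,2,\dots$, *beats*. Label them by the letters of $UUU\cdots$.

- Team $\alpha$ has $H^{2\alpha}$ workers. Each has power $2h_\alpha$ in beats labeled $\alpha$, and power $2h_\alpha/H$ at all other times.
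- There are $W$ *background* workers with constant power $2/K$.
- All other workers have power zero.

The construction needs at most $2W$ workers. The powers have period $T$ and fluctuation at most $H$.

**The task.** Replace each occurrence of a letter $\alpha$ in $U$ by a chain of $h_\alpha$ stages of demand $H^{2\alpha}$. Within a block, concatenate these chains in order. Add to each block one *background stage* of demand $W$, incomparable with the block's chain. Every stage of a block precedes every stage of the later blocks.

The hypothesis of Lemma 8(A) holds. Divide the beat of a letter $\alpha$ into $h_\alpha$ equal parts, one for each of its stages. Every worker of team $\alpha$ does work $2$ in each part. Give a background stage the $K$ beats of its block, during which each background worker does work $2$.

### E.2 Every block takes longer than its length

Fix a valid execution. The *lifetime* of a letter, or of a run of consecutive blocks, is the open interval from the smallest $r_z$ to the largest $c_z$ among its stages. By (V1), lifetimes are nonempty. Consecutive letters of a block have adjacent lifetimes, and so do consecutive blocks.

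**Lemma 9.** *In every valid execution:*

1. *If the lifetime of a letter $\alpha$ meets no beat labeled $\alpha$, its length is at least $M$.*
2. *The lifetime of every block has length at least $K+M/2$.*

*Proof of part 1.* Suppose the length is less than $M$. At speed $s$, a background job lasts $K/(2s)\ge M$, so none fits.

Consider a stage $z$ of the letter. Throughout the lifetime, each worker of a team $\beta\ge\alpha$ has power at most $2sh_\alpha/H$ at speed $s$. If a job of such a worker lies in $[r_z,c_z]$, then $c_z-r_z\ge H/(2sh_\alpha)$.

Otherwise, by (V1), the teams $\beta<\alpha$ perform more than $H^{2\alpha}/8$ jobs in $[r_z,c_z]$. Their total power at speed $s$ is at most $4sH^{g-2+\alpha}$. Hence $c_z-r_z\ge H/(32sh_\alpha)$.

Summing over the $h_\alpha$ stages gives a length of at least $H/(32s)=M$, a contradiction.

*Proof of part 2.* Since $K\ge M$, we may assume that the lifetime of the block has length at most $2K$.

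We first assign a distinct beat to each of its $K$ letters. If a letter's lifetime has length at least $M$, assign a beat contained in that lifetime. Otherwise, by part 1, assign a beat that carries the letter's label and meets its lifetime.

Suppose two letters received the same beat. A beat contained in one lifetime meets no other, so both letters equal the label of this beat. Every letter between them has its lifetime inside this beat, so by part 1 it also equals that label. This is impossible, because adjacent letters of a block differ.

Next we find a long interval without barriers. At speed $s$, the teams have total power at most $4sH^{2g-2}$. They perform at most $W/8$ jobs in time $2K$. By (V1) for the background stage, a background job lies in the closure of the block's lifetime. It lasts $M(D+1)$ and survives at most $D$ barriers. So the lifetime contains an open interval $I$ of length $M$ with no barrier.

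The interval $I$ cannot contain the lifetimes of three consecutive letters. If it did, one of the first two would be a letter $\alpha\ge1$. Apply (V2) to its stages and to the first stage of the next letter. A single worker would then perform more than $h_\alpha H^{2\alpha}/8\ge H^g/8$ jobs in time $M$. But no worker can perform more than $2sH^{g-1}M=H^g/16$.

Hence at most four letter lifetimes meet $I$. The interval $I$ contains at least $M-1$ beats, and at most four of them are assigned. The block's lifetime therefore meets at least $K+M-5$ beats. Its length is at least $K+M-7\ge K+M/2$. ∎

*Proof of Theorem 3.* Take $g=2$ and $M=14$, and let $U$ be a single block. Then $T=K$, $H=448s$, and
$$2W=3584\cdot448^2\,s^4(D+1)<10^9s^4(D+1)\le n.$$
Apply Lemma 8 with $T'=T$. Part (A) gives the first claim. By Lemma 9, no valid execution ends by time $K$, so part (B) gives the second claim. Both $Z$ and $N$ are polynomial in $n$. ∎

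*Proof of Corollary 4.* The upper bound follows from Theorems 1 and 2.

For the lower bound, note that $P(n,\rho)\ge1$. To see this, give one worker exactly enough time for one job, and give the others zero power.

Let $a=\min\{\rho,n^{1/4}\}/448$. If $a<1$, we are done. Otherwise Theorem 3 applies with $s=\lfloor a\rfloor\ge a/2$ and $D=0$, because $448^4>10^9$. A synchronous simulation of Asynchronous SGD at speed at most $s$ could also be run at speed $s$. It would be a barrier method with tolerance $0$ that solves the family. Hence $P(n,\rho)\ge a/2$. ∎

## F Proof of Theorem 5

We use the construction of Appendix E with $g=4$ and $D=0$, so $K=2sM$.

**The words.** The words of level $0$ are the four letters. For each unordered pair $\{X,Y\}$ of distinct words of level $j$, fix an order and form the word $(XY)^{K/2}$ of level $j+1$. Words of level $j$ have length $K^j$, and words of level $1$ are blocks.

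Let $g_j$ be the number of words of level $j$. Then $g_1=6$ and $g_{j+1}=\binom{g_j}2\ge g_j^2/3$, so $g_j\ge3\cdot2^{2^{j-1}}$ for $j\ge1$.

Put $S=R+1$. Let $J$ be the least positive integer with $2^{2^{J-1}}\ge S$, so that $4^J\le16\log_2^2S$. Set
$$A=3(4s+1),\qquad M=4^JSA.$$
Choose distinct words $X_1,\dots,X_S$ of level $J$, and let
$$U=X_1^AX_2^A\cdots X_S^A,\qquad T=SAK^J.$$
The number of workers needed is at most $2W=8sH^7=O(s^{15}R^7\log^{14}R)$.

Apply Lemma 8 with $T'=RT$. Since $K\le n$ and $J=O(\log\log n)$, both $Z$ and $N$ are at most $n^{O(\log\log n)}$. Part (A) gives the first claim of the theorem. By part (B), it remains to show that every valid execution takes longer than $RT$.

For $j\le J$, call the intervals $((b-1)K^j,bK^j)$ *tiles of level $j$*. The beats of such a tile spell a word of level $j$, which is its label. The task is divided into occurrences of words of level $j$ in the same way.

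**Lemma 10.** *Let $0\le j\le J$ and $M_j=M/4^j$. Suppose that the lifetime of an occurrence of a word of level $j$ meets no tile labeled by that word. Then the lifetime has length at least $M_jK^j$.*

*Proof.* The case $j=0$ is part 1 of Lemma 9. For the induction step, consider such an occurrence of $(XY)^{K/2}$. Suppose its lifetime is shorter than $M_{j+1}K^{j+1}$.

The lifetime then contains at most $M_{j+1}\le K/4$ endpoints of tiles of level $j+1$. So for at least $K/4$ of the $K/2$ consecutive pairs $XY$, the lifetimes of both words lie in a single tile of level $j+1$.

The label of that tile is built from a pair other than $\{X,Y\}$. One of $X$ and $Y$ is therefore missing from its tiles of level $j$. By induction, the pair takes time at least $M_jK^j$.

The total time is at least $(K/4)M_jK^j=M_{j+1}K^{j+1}$, a contradiction. ∎

**Each part of the task costs almost a period.** Write $\ell=K^J$. By part 2 of Lemma 9, every occurrence of a word of level $J$ has a lifetime of length at least
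$$\ell\Big(1+\frac M{2K}\Big)=\ell\Big(1+\frac1{4s}\Big).$$

Suppose that the part $X_i^A$ of the task has a lifetime of length at most $(S-1)A\ell$. The tiles labeled $X_i$ form stretches of length $A\ell$, separated by gaps of length $(S-1)A\ell$. So this lifetime meets at most one stretch.

Among the $A$ occurrences of $X_i$, at most $A\cdot4s/(4s+1)=A-3$ have their lifetimes inside that stretch. At most two more cross its endpoints. Some occurrence therefore meets no tile labeled $X_i$. By Lemma 10, this occurrence alone takes time at least $M_J\ell=SA\ell$, a contradiction.

Each of the $S$ parts thus takes more than $(S-1)A\ell$. The whole execution takes more than $S(S-1)A\ell=RT$. ∎
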